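\documentclass[letterpaper,journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite,enumerate}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\qedbox}{\hfill\mbox{$\blacksquare$}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\begin{document}

\title{\LARGE \bf Resilient Quantized Consensus: A Short Proof for\\
Open-Loop Attacks and a Counterexample with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Dibaji, Ishii, and Tempo concerns integer-valued agents that
discard extreme values, average the rest, and round at random. It states
that they agree almost surely, despite up to $f$ malicious agents, exactly
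when the network is $(f+1,f+1)$-robust. We give a short, self-contained
proof for arbitrary malicious input sequences fixed in advance. The idea is
to apply robustness to two different runs of the algorithm, one rounding
downward and the other upward. The proof treats synchronous and randomized
update times together and bounds the expected time to agreement. Some
restriction on what the malicious agents observe is unavoidable: on a
$(2,2)$-robust graph with twelve nodes, one malicious agent using state
feedback prevents agreement forever. The same method also reproves that
$(2f+1)$-robustness suffices under feedback attacks and bounded delays.
\end{abstract}

\section{Introduction}

In resilient consensus, the normal agents of a network must agree on a value
while some unidentified agents behave arbitrarily. A common defense is the
mean subsequence reduced (MSR) rule, under which an agent drops up to $f$
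high and up to $f$ low values before averaging. For real-valued states and
at most $f$ malicious agents, LeBlanc, Zhang, Koutsoukos, and Sundaram
\cite{LeBlanc} showed that the weighted MSR rule succeeds exactly on
$(f+1,f+1)$-robust graphs. Their proof was later checked by machine
\cite{Tekriwal}.

Dibaji, Ishii, and Tempo \cite{DIT} added a probabilistic quantizer to the
rule. Their main theorem gives the same characterization for exact agreement
on an integer, under synchronous updates \cite[Theorem~3.1]{DIT} and under
randomized update times \cite[Theorem~4.2]{DIT}. Their proof passes to the
limits of the largest and smallest normal values. It argues that, with
positive probability, agents leave these two extremes while none enter, and
it concludes by a convergence criterion adapted from \cite{Kashyap}. The only
other proof known to us, that of the multi-hop extension by Yuan and Ishii
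\cite{YuanIshii}, follows the same plan. The awkward part of this plan is
that one sequence of roundings must serve both extremes. When the extremes
are adjacent integers, an agent cannot leave one without entering the other,
and the argument has a gap.

We avoid this difficulty by using a separate run for each extreme. From a
common state, we follow the agents at the maximum in a run that favors
rounding down, and the agents at the minimum in a run that favors rounding
up. Both groups can only shrink, so they remain disjoint. Robustness applies
to any two disjoint sets of nodes, even if they come from different runs,
and it removes an agent from one of the groups at every step. Hence the range
of the normal values decreases in one of the runs. The proof needs no
limiting values, no external convergence criterion, and no separate
treatment of adjacent extremes or of random update times.

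The theorem of \cite{DIT} is stated for any malicious inputs. We prove it for
every input sequence. If the inputs are instead allowed to be feedback laws
that react to the realized states, the sufficiency part is false, as we show
on a wheel graph. Our proof does extend to feedback whose observation lag is
at least the number of normal agents. The counterexample shows that this lag
is optimal up to a constant factor.

Several ingredients are borrowed. Counting the agents at the two extremes,
and the construction for necessity, come from \cite{LeBlanc,DIT}. The dither
form of the quantizer is from \cite{Aysal}, and waiting for a favorable
sequence of coin tosses goes back to \cite{BenOr}. Rounding in one fixed
direction, without adversaries, is studied in \cite{Nedic}. Our alternative
between two runs resembles the lemma of \cite{Vaidya} that one of two sets of
nodes propagates to the other, although that lemma is applied within a single
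execution. Lagged observations are a form of the late adversaries considered
in \cite{Robinson}. To our knowledge, the two-run argument and the
counterexample are new.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:main} contains
the entire proof of the main theorem. Sections~\ref{sec:feedback}
and~\ref{sec:delay} are complements on feedback and on delays.
Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Setup}\label{sec:setup}

\subsection{Robust Graphs}

Let $\G=(\V,\mathcal{E})$ be a finite directed graph without self-loops.
Node $j$ is a \textit{neighbor} of node $i$ if $(j,i)\in\mathcal{E}$. For
$\mathcal{W}\subseteq\V$, write $\X^r_{\mathcal{W}}$ for the set of nodes of
$\mathcal{W}$ with at least $r$ neighbors outside $\mathcal{W}$. The
following notion is from \cite{LeBlanc}.

\begin{definition}\label{def:robust}\rm
We call $\G$ \textit{$(r,s)$-robust} if any two disjoint nonempty sets
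$\V_1,\V_2\subset\V$ satisfy one or more of
\[
 \text{1) }\X^r_{\V_1}=\V_1,\quad
 \text{2) }\X^r_{\V_2}=\V_2,\quad
 \text{3) }\abs{\X^r_{\V_1}}+\abs{\X^r_{\V_2}}\geq s.
\]
We abbreviate $(r,1)$-robust to \textit{$r$-robust}.
\end{definition}

\subsection{Integer-Valued Agents and the Algorithm}

Agent $i\in\V$ holds a value $x_i[k]\in\mathbb{Z}$ at time $k\geq0$. The
agents in a set $\M\subsetneq\V$ are \textit{malicious}. The other $n_N$
agents are \textit{normal}, and their values form the vector $x^N[k]$. In the
\textit{$f$-total model}, $\abs{\M}\leq f$. In the more general
\textit{$f$-local model}, each normal agent has at most $f$ malicious
neighbors.

At each time $k$, every normal agent $i$ makes two random \textit{draws}. It
decides to update with probability $p_i\in(0,1]$, and it picks a dither
$\theta_i[k]$ uniformly from $[0,1)$. All draws are independent. Synchronous
updating is the case where every $p_i$ equals one. An agent that does not
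update keeps its value. One that does update applies the quantized weighted
MSR algorithm of \cite{DIT}.

\begin{algorithm}[QW-MSR]\label{alg}\rm
\begin{enumerate}
\item Receive $x_j[k]$ from each neighbor $j$.
\item Of the received values strictly above $x_i[k]$, discard the $f$
largest. Of those strictly below, discard the $f$ smallest. If a side has
fewer than $f$ values, discard them all.
\item Form a convex combination $y_i[k]$ of $x_i[k]$ and the remaining
values, each with weight at least $\alpha$, and set
\begin{equation}\label{eq:update}
  x_i[k+1]=\lfloor y_i[k]+\theta_i[k]\rfloor .
\end{equation}
\end{enumerate}
\end{algorithm}

Here $\alpha\in(0,1)$ is a constant. The weights and the breaking of ties may
depend on time and on the earlier draws. Rule \eqref{eq:update} rounds a
noninteger $y$ down with probability $\lceil y\rceil-y$ and up otherwise, so
it is exactly the quantizer of \cite{DIT}.

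\subsection{Resiliency Notions}

A malicious agent $j$ evolves as $x_j[k+1]=x_j[k]+u_j[k]$, and everyone who
listens to it receives the same value. Its input is \textit{open-loop} if
$(u_j[k])_{k\geq0}$ is an arbitrary integer sequence fixed in advance. The
sequence may be unbounded and may be chosen with full knowledge of the graph,
the algorithm, and the initial state. Random inputs independent of the draws
reduce to this case by conditioning.

\begin{definition}\rm
The network \textit{reaches resilient quantized consensus almost surely} if
the following hold for all initial states and all admissible malicious sets
and inputs.
\begin{enumerate}
\item Safety: The normal values never leave the smallest interval containing
their initial values.
\item Agreement: With probability one, there is a finite time from which on
all normal agents hold the same constant value. The first such time is
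denoted by $k_a$.
\end{enumerate}
\end{definition}

The time $k_a$ has to be random. Even for $f=0$, two mutual neighbors with
values $0$ and $1$ keep these values for any given number of steps with
positive probability.

\section{Resilient Consensus under Open-Loop Attacks}\label{sec:main}

\subsection{Characterization by Robustness}

Let $\mathcal{I}[k]=[\min x^N[k],\max x^N[k]]$, let $R[k]$ be the length of
this interval, and put
\[
  \varepsilon=\prod_{i\in\V\setminus\M}(\alpha p_i)^{n_N}.
\]
The equivalence below is \cite[Theorem~3.1]{DIT} when all $p_i=1$, and
\cite[Theorem~4.2]{DIT} in general.

\begin{theorem}\label{thm:main}\rm
Consider the $f$-total model with open-loop malicious inputs, and fix any
update probabilities $p_i\in(0,1]$. The QW-MSR algorithm reaches resilient
quantized consensus almost surely if and only if $\G$ is $(f+1,f+1)$-robust.
In that case, $\mathbb{E}\,k_a\leq n_NR[0]/\varepsilon$.
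\end{theorem}

We first record what a single update does.

\begin{lemma}\label{lem:step}\rm
Let $a\leq b$ be integers. Suppose that a normal agent $i$ with
$x_i[k]\in[a,b]$ updates at time $k$ and receives at most $f$ values outside
$[a,b]$.
\begin{enumerate}[(i)]
\item We have $x_i[k+1]\in[a,b]$.
\item If $\theta_i[k]<\alpha$ and $x_i[k+1]=b$, then $x_i[k]=b$ and at most
$f$ received values are below $b$.
\item If $\theta_i[k]\geq1-\alpha$ and $x_i[k+1]=a$, then $x_i[k]=a$ and at
most $f$ received values are above $a$.
\end{enumerate}
\end{lemma}

\textit{Proof}:
The values outside $[a,b]$ are discarded, so $y_i[k]\in[a,b]$, which gives
(i). If the conclusion of (ii) fails, then the average includes a value of at
most $b-1$: either the agent's own, or one that survives step~2. Then
$y_i[k]\leq b-\alpha$, and hence $y_i[k]+\theta_i[k]<b$. Likewise, if the
conclusion of (iii) fails, then $y_i[k]\geq a+\alpha$ and
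$y_i[k]+\theta_i[k]\geq a+1$.
\qedbox

\smallskip
\textit{Proof of Theorem~\ref{thm:main}}:
(Necessity) Let $\V_1,\V_2$ violate all three conditions of
Definition~\ref{def:robust} for $r=s=f+1$, and take
$\M=\X^{f+1}_{\V_1}\cup\X^{f+1}_{\V_2}$. Then $\abs{\M}\leq f$, and each
$\V_\ell$ contains a normal agent. Start $\V_1$ at $1$ and all other agents
at $0$, and keep the malicious values constant. While $\V_\ell$ is unanimous,
each of its normal agents receives at most $f$ values different from its own
and discards them all. So $\V_1$ stays at $1$ and $\V_2$ stays at $0$.

(Sufficiency) By Lemma~\ref{lem:step}(i),
$\mathcal{I}[k+1]\subseteq\mathcal{I}[k]$. This proves safety and shows that
agreement, once reached, persists.

Fix a time $k_0$, condition on the draws before $k_0$, and suppose that
$\mathcal{I}[k_0]=[a,b]$ with $a<b$. Consider the runs from $k_0$ to
$k_1=k_0+n_N$ in which every normal agent updates at every step. Call such a
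run \textit{low} if all its dithers are below $\alpha$, and \textit{high} if
all are at least $1-\alpha$. Each of these two events has probability
$\varepsilon$. We claim that
\begin{equation}\label{eq:claim}
  R[k_1]<R[k_0]\ \text{ in all low runs or in all high runs.}
\end{equation}

Otherwise, there are a low run $x$ and a high run $x'$ in both of which the
interval remains $[a,b]$. For $k_0\leq k\leq k_1$, each of the sets
\[
  \V_1[k]=\{j\in\V:x_j[k]\geq b\},\quad
  \V_2[k]=\{j\in\V:x'_j[k]\leq a\}
\]
then contains a normal agent. For $k_0\leq k<k_1$ and $\ell=1,2$,
Lemma~\ref{lem:step}(ii) and (iii) say that
\begin{equation}\label{eq:peel}
  \V_\ell[k+1]\setminus\M\ \subseteq\
  \V_\ell[k]\setminus\X^{f+1}_{\V_\ell[k]} .
\end{equation}
The sets $\V_1[k]$ and $\V_2[k]$ are disjoint. Indeed, a malicious agent has
the same value in both runs, and by \eqref{eq:peel} a normal agent in both
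sets would have held both $b$ and $a$ at time $k_0$.

By robustness, $\X^{f+1}_{\V_1[k]}\cup\X^{f+1}_{\V_2[k]}$ contains all of
$\V_1[k]$, all of $\V_2[k]$, or at least $f+1$ agents. In each case it
contains a normal agent. By \eqref{eq:peel}, the number of normal agents in
$\V_1[k]\cup\V_2[k]$ therefore drops at each of the $n_N$ steps. None is left
at time $k_1$, and this contradiction proves \eqref{eq:claim}.

By \eqref{eq:claim}, the nonincreasing integers $R_m=R[mn_N]$ satisfy
\[
  \varepsilon\,\mathrm{Prob}\{R_m>0\}\leq
  \mathbb{E}R_m-\mathbb{E}R_{m+1}.
\]
Summing over $m\geq0$ gives
\[
  \mathbb{E}\,k_a\leq n_N\sum_{m\geq0}\mathrm{Prob}\{R_m>0\}
  \leq n_NR[0]/\varepsilon .
\]
In particular, $k_a$ is finite almost surely.
\qedbox

\subsection{Role of the Second Run}

The proofs in \cite{DIT,YuanIshii} take both extreme sets from the same run.
When $b=a+1$, these two sets together contain every normal agent, so the
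number of normal agents in their union cannot drop. Such a drop is required
explicitly in inequality~(9) of \cite{YuanIshii}. In \cite{DIT}, it
corresponds to the event that an agent leaves one set while no agent enters
either. The case $b=a+1$ cannot be ignored, as it includes all of binary
consensus.

With two runs, an agent that falls from $b$ to $a$ in the low run has no
effect on $\V_2[k]$, which is read from the high run. We only need the
malicious values to be the same in the two runs. This is the sole use of the
open-loop assumption.

\section{Malicious Agents with State Feedback}\label{sec:feedback}

Say that the malicious inputs have \textit{lag} $d\geq0$ if the malicious
values at each time $k$ are functions of the draws before time $k-d$. They
may thus depend on the normal values up to time $k-d$. Open-loop inputs have
every lag. A feedback law that computes $u_j[k]$ from the current state
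$x[k]$ has lag one.

\subsection{Guarantees under Feedback}

Part (ii) of the next result is what the single-run argument of \cite{DIT}
yields.

\begin{proposition}\label{prop:lag}\rm
Consider the $f$-total model on an $(f+1,f+1)$-robust graph, with malicious
inputs of lag $d$.
\begin{enumerate}[(i)]
\item If $d\geq n_N$, then QW-MSR reaches resilient quantized consensus
almost surely, and $\mathbb{E}\,k_a\leq n_NR[0]/\varepsilon$.
\item For every $d\geq0$, safety holds, and almost surely $R[k]\leq1$ for all
large $k$.
\end{enumerate}
\end{proposition}

\textit{Proof}:
(i) The draws before $k_0$ determine the malicious values up to time $k_1$,
so the proof of Theorem~\ref{thm:main} applies unchanged.

(ii) The intervals $\mathcal{I}[k]$ are nested as before. Suppose that
$\mathcal{I}[k_0]=[a,b]$ with $b\geq a+2$. Consider the event that in the
next $n_N$ steps all normal agents update, with $\theta_i[k]<\alpha$ when
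$y_i[k]\geq a+1$, and $\theta_i[k]\geq1-\alpha$ otherwise. Its conditional
probability is $\varepsilon$, because $y_i[k]$ depends only on earlier draws.
The new value can be $b$ only in the first case, and $a$ only in the second.
Hence \eqref{eq:peel} holds with $x'=x$, and the same count shows that
$R[k_1]<R[k_0]$ on this event. Now apply the final summation to
$\max\{R_m-1,0\}$.
\qedbox

\subsection{A Counterexample to Exact Agreement}

A \textit{wheel} consists of a cycle, called the rim, and a hub joined to
every rim node. All edges go in both directions.

\begin{theorem}\label{thm:wheel}\rm
Let $d\geq0$ and $f=1$. A wheel with at least $4d+7$ rim nodes is
$(2,2)$-robust. However, if its hub is malicious, there are binary initial
values and an input of lag $d$ under which the normal agents running QW-MSR
never agree, whatever the weights and the draws.
\end{theorem}

\textit{Proof}:
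Of two disjoint nonempty sets, one, say $\V_1$, misses the hub. If $\V_1$ is
a single node, condition 1) of Definition~\ref{def:robust} holds. If it is
the whole rim, then $\V_2$ consists of the hub and 2) holds. Otherwise, at
least two nodes of $\V_1$ have a rim neighbor outside $\V_1$. The hub is a
second outside neighbor of each, so 3) holds.

Start an arc of $2d+4$ consecutive rim agents at $1$ and the rest of the rim
at $0$. Let $c[k]$ be the number of rim agents at $1$, with $c[k]=c[0]$ for
$k<0$. Let the hub take the value
\[
  z[k]=\begin{cases}
         0 & \text{if } c[k-d]\geq 2d+4,\\
         1 & \text{otherwise.}
       \end{cases}
\]
All values remain binary. We show by induction that the ones on the rim form
an arc with $2\leq c[k]\leq4d+5$.

Whenever this holds, the arc of ones and the arc of zeros both have length at
least two. So each rim agent differs from at most one of its rim neighbors.
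An agent can change only if two of its neighbors differ from it, since a
single differing value is discarded. Hence only the two ends of the arc that
disagrees with the hub can change. The ones thus remain consecutive, and $c$
moves by at most two, downward if $z[k]=0$ and upward if $z[k]=1$.

Now assume the assertion up to time $k$. If $z[k]=0$, then
\[
  c[k]\geq c[k+1]\geq c[k-d]-2(d+1)\geq2 .
\]
If $z[k]=1$, then
\[
  c[k]\leq c[k+1]\leq c[k-d]+2(d+1)\leq4d+5 .
\]
This completes the induction. Both values are therefore present on the rim at
all times.
\qedbox

For $d=1$, we obtain a graph with twelve nodes on which the input
$z[k+1]-z[k]$ is a function of the current state $x[k]$. So
Theorem~\ref{thm:main} does not extend to state feedback, under either
synchronous or randomized updates. More generally, for $n_N\geq7$, agreement
can fail with any lag $d\leq(n_N-7)/4$. The lag in
Proposition~\ref{prop:lag}(i) is thus of the right order.

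\section{Networks with Communication Delays}\label{sec:delay}

Finally, let agent $i$ receive $x_j[k-\tau_{ij}[k]]$ in step~1 of
Algorithm~\ref{alg}, where $0\leq\tau_{ij}[k]\leq\bar\tau$. Its own value is
not delayed, and the initial values are those at times $-\bar\tau,\ldots,0$.
The update times are either random as before, or follow a schedule in which
each normal agent updates at least once in any $\bar k$ consecutive steps.
The two-run argument recovers the sufficient conditions of
\cite[Theorems~4.1 and~5.1]{DIT}, together with their randomized and
$f$-local versions.

\begin{theorem}\label{thm:delay}\rm
Let $\G$ be $(2f+1)$-robust. In the $f$-local model with bounded delays and
either kind of update times, QW-MSR reaches resilient quantized consensus
almost surely. The malicious values and the delays at time $k$ may depend on
all draws before $k$.
\end{theorem}

Feedback does no harm here because the stronger graph condition lets us leave
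the malicious agents out of the two sets. The details are in the Appendix.

\section{Conclusion}\label{sec:concl}

For open-loop attacks, the characterization of resilient quantized consensus
follows from one counting argument applied to a low run and a high run. Under
state feedback, $(f+1,f+1)$-robustness brings the normal values within one
unit of each other but need not make them equal. We have not determined the
exact graph condition for agreement under feedback. In the $f$-total model,
it lies between $(f+1,f+1)$-robustness and $(2f+1)$-robustness. We have also
made no attempt to optimize the bound on $\mathbb{E}\,k_a$, which is
exponential in $n_N^2$.

\section*{Appendix: Proof of Theorem~\ref{thm:delay}}

Let $\mathcal{I}[k]$ now be the smallest interval containing the normal
values at times $k-\bar\tau,\ldots,k$, and let $R[k]$ be its length. These
intervals are nested by Lemma~\ref{lem:step}(i), which gives safety. Put
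$h=\bar\tau+\bar k$, taking $\bar k=1$ for random update times.

Condition on the draws before $k_0$, and suppose that
$\mathcal{I}[k_0]=[a,b]$ with $a<b$. Define low and high runs from $k_0$ to
$k_1=k_0+n_Nh$ as before, except that under a schedule we constrain only the
dithers. Each of the two events has a fixed probability $\varepsilon'>0$.
Suppose that a low run $x$ and a high run $x'$ both end with
$\mathcal{I}[k_1]=[a,b]$, and set
\[
  \V_1[k]=\{i\notin\M:x_i[k]=b\},\quad
  \V_2[k]=\{i\notin\M:x'_i[k]=a\}.
\]
By Lemma~\ref{lem:step}, these sets can only shrink from time $k_0$ on. Hence
they are disjoint, and both are nonempty up to time $k_1-\bar\tau$.

Let $k_0\leq t\leq k_1-h$. By robustness, an agent $i$ in one of the sets,
say $\V_1[t]$, has $2f+1$ neighbors outside that set. At least $f+1$ of them
are normal, and in the low run they stay below $b$ from time $t$ on. Agent
$i$ updates at some time in $[t+\bar\tau,t+h-1]$, and it then receives $f+1$
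values below $b$. By Lemma~\ref{lem:step}(ii), $i\notin\V_1[t+h]$. The case
of $\V_2[t]$ is symmetric.

Thus $\abs{\V_1[t]}+\abs{\V_2[t]}$ drops every $h$ steps and is at most one
at $t=k_0+(n_N-1)h=k_1-h$. This is impossible, since both sets are nonempty
at that time. So \eqref{eq:claim} holds. The summation in the proof of
Theorem~\ref{thm:main}, with blocks of length $n_Nh$ and with $\varepsilon'$
in place of $\varepsilon$, shows that $R[k]$ reaches zero almost surely.
\qedbox

\end{document}
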